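# The Price of Double Insurance: Minimax Risk of Incentivized Federated Learning with Private Bids and Private Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ying et al. proposed a federated learning framework in which a trusted platform recruits workers through a truthful auction and protects both their bids and their records. Their accuracy bound needs almost all workers to take part, is governed by the smallest data set, and does not show what bid privacy costs.**

**We determine this cost when recruitment is limited. Assume that costs are proportional to data sizes, losses are Lipschitz and smooth, and the empirical risk is strongly convex or satisfies the projected Polyak-Łojasiewicz condition, with bounded condition number. With $N\le m/2$ expected participations among $m$ workers, our framework HARP is truthful, individually rational and private in both senses. Its excess empirical risk is $\mathcal O(1/N+H^2+W^2)$. Here $H$ depends on a truncated harmonic mean of the data sizes, and the bid privacy budget $\epsilon_E$ enters $W$ through $\min\{m,e^{\epsilon_E}N\}$. We prove a matching lower bound for all protocols when the sizes are i.i.d., the failure probabilities are polynomially small, and every worker holds at least $\ln(1/\delta_G)/\epsilon_G$ records, where $(\epsilon_G,\delta_G)$ is the record privacy budget. In dimension $d\ge N^2\ln(1/\delta_G)$, it holds even if only the final model is released. Under these assumptions, bid privacy can raise the normalized optimal risk to its square root, and no further.**

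## I. Introduction

In mobile crowdsensing (MCS), a platform can train a model by paying workers to compute on the data stored in their devices. Each worker then exposes two kinds of information. Her updates depend on her records, and her bid states her cost.

Ying et al. [1] designed SHIELD to protect both with differential privacy. When $K\approx m$ of the $m$ workers are selected in every round, their main theorems bound the excess empirical risk by

$$\mathcal O\Big(\frac{\sqrt{\ln(Kn_{min}/\delta_G)}}{\epsilon_GKn_{min}}+\frac{\ln(Kn_{min}/\delta_G)}{\epsilon_G^2K^2n_{min}^2}\Big),$$

where $n_{min}$ is the smallest data size. However, an auction matters most when the platform can afford only a small part of the crowd. We therefore ask: *what is the best accuracy attainable with limited recruitment when both the bids and the records are private?*

The question raises three challenges. First, each record of a small worker has a large influence on the objective. To dilute it, the platform should recruit small workers more often, but it can recognize them only from their bids. The two privacy requirements thus conflict. Second, repeating a private auction in every round spends the bid budget repeatedly, while reusing one cohort makes later gradient estimates biased. Third, a lower bound must cover adaptive recruitment, including protocols that conceal whom they recruit.

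We address these challenges with HARP (HArmonic Recruitment with Privacy). Our contributions, for a trusted platform and the loss class of Section III-C, are as follows.

- *Framework:* HARP needs no prior on the data sizes. It is truthful and individually rational for every outcome of its coins, and its privacy guarantees cover the entire run.
- *Bounds on Accuracy:* For at most $m/2$ expected participations, we bound the risk of HARP for every size profile and every $\epsilon_E\ge0$ (Theorem 3). For bounded condition number, the bound is optimal under the size and failure-probability conditions of Theorem 4.
- *Concealed Winners:* In high dimension, concealing the winners does not avoid this lower bound, because an accurate model reveals who took part.
- *Extensions:* In the regime of [1], we remove the first-order term and the logarithm of the sample size, and replace $n_{min}$ by a quantile of the sizes (Theorem 5). For a known size distribution, we also characterize the risk attainable with a given payment budget (Theorem 6).

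## II. Related Works

**Incentive Mechanisms with Privacy:** Private auctions originate in [2]. They were made exactly truthful for social welfare in [3] and applied to MCS in [4]. Roth and Schoenebeck [5] and Chen et al. [6] optimize unbiased estimation from purchased data, without privacy. We borrow their random prices, inverse-probability weights and zero-sum viewpoint, together with Myerson's payment argument [7]. Other works pay participants for their privacy loss [8]–[11]. To our knowledge, none of these determines the minimax learning risk as a function of a bid privacy budget.

**Learning with Differential Privacy:** Let $s=\sqrt{d\ln(1/\delta_G)}/\epsilon_G$. With $n$ equally weighted records, the normalized strongly convex rate is $(s/n)^2$ up to logarithms [12]. The distributed bound of [13] has $mn_{min}$ in place of $n$. Under the Polyak-Łojasiewicz (PL) condition with condition number $\kappa$, the rate $\widetilde{\mathcal O}(\kappa s^2/n^2)$ is obtained in [14] for equally sized silos and in [15] centrally. The factor $\kappa$ disappears for large $n$ in the gradient-norm bound of [16].

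Our optimizer combines known tools: recursive gradient estimates [17], their private versions [14], [15], [18], and geometric budget allocation [19]. Reducing the weight of sensitive participants at the price of bias is analyzed for mean and frequency estimation in [20]. Our lower bound builds on tracing [21] and record duplication [22]. The observation that an output can reveal which clusters were sampled appears in [23]. The new elements here are the recruitment rule and the tight dependence of the risk on bid privacy.

## III. Preliminaries

### A. System Overview

Worker $i\in\{1,\dots,m\}$ holds $n_i$ records $z_{ij}$, where $n_i$ lies in a public range $\mathcal I=\{\underline n,\dots,\bar n\}$. As in [1], each participation costs her $c_i=\lambda n_i$ with $\lambda$ known, and the platform is trusted. She submits a bid $b_i\in\lambda\mathcal I$. We write $b_{max}=\lambda\bar n$.

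A *protocol* receives the bids, recruits winner sets $\mathcal S_0,\mathcal S_1,\dots$, pays the winners and outputs a model. Recruitment may be adaptive, and winners honestly compute whatever messages the protocol requests. The platform learns about a worker only from her bid or by recruiting her. Let $\mathcal S=\bigcup_t\mathcal S_t$. The *recruitment budget* $N$ bounds the expected total number of participations. For SHIELD with $T$ rounds, that total is $KT$.

### B. Incentive Model

A worker's utility is her total payment minus her total cost.

**Definition 1** (Truthfulness and Individual Rationality). A protocol is truthful if, for all data sets, all other bids and every cost $c\in\lambda\mathcal I$, a worker with cost $c$ maximizes her expected utility by bidding $c$. It is individually rational if this utility is nonnegative.

The definition covers every pairing of a cost with a data set, so the platform cannot rely on the data to audit a bid.

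### C. Federated Learning

We minimize the objective of [1] over a closed convex set $\mathcal C\subseteq\mathbb R^d$:

$$F(\theta)=\frac1m\sum_{i=1}^mF_i(\theta),\qquad F_i(\theta)=\frac1{n_i}\sum_{j=1}^{n_i}\ell(\theta,z_{ij}).\tag{1}$$

On $\mathcal C$, each gradient $\nabla\ell(\cdot,z)$ has norm at most $G$ and is $L$-Lipschitz. Let $F^*=\min_{\mathcal C}F$. We assume the following condition, with $\kappa=L/\varphi\ge1$.

**Definition 2** (Projected PL Condition [24]). For every $\theta\in\mathcal C$,

$$\min_{w:\,\theta+w\in\mathcal C}\Big\{\langle\nabla F(\theta),w\rangle+\frac L2\|w\|^2\Big\}\le-\frac\varphi L\big(F(\theta)-F^*\big).\tag{2}$$

Wherever the gradient step stays in $\mathcal C$, this is the usual inequality $\|\nabla F\|^2\ge2\varphi(F-F^*)$. A $\varphi$-strongly convex $F$ with minimizer $\theta^*$ satisfies (2), as $w=(\theta^*-\theta)/\kappa$ shows. Condition (2) also gives $F-F^*\le G^2/(2\varphi)$. The *normalized* risk is the excess risk divided by $G^2/\varphi$.

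### D. Differential Privacy

An output is $(\epsilon,\delta)$-differentially private if its laws $P,P'$ on adjacent inputs satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$.

**Definition 3** (Double Privacy). An output is *record-private* if it is $(\epsilon_G,\delta_G)$-differentially private under replacement of one record. It is *bid-private* if it is $(\epsilon_E,\delta_E)$-differentially private under a change of one bid, with the data fixed.

Throughout, $\epsilon_G\le1$ and $\delta_G\le1/e$, and $c,C$ denote positive absolute constants. Put

$$\Lambda=\ln(1/\delta_G),\qquad s=\sqrt{d\Lambda}/\epsilon_G,\qquad N_E=\min\{m,e^{\epsilon_E}N\}.$$

For a distribution $\nu$ of the size $n\in\mathcal I$, define

$$H=\mathbb E_\nu\min\Big\{1,\frac{s}{Nn}\Big\},\qquad W_\nu(x)=\max_{l\in\mathcal I}\min\Big\{\nu(n\le l),\frac xl\Big\},$$

$$\Psi(\nu)=\max\big\{N^{-1/2},\ H,\ W_\nu(s/N_E)\big\}.\tag{3}$$

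Directly from the definition, $W=W_\nu(x)$ satisfies

$$\nu(n<x/W)\le W\le\nu(n\le x/W).\tag{4}$$

## IV. Framework Illustration

### A. Design Rationale

- *Harmonic Recruitment:* If worker $i$ is recruited with probability $q_i$, an unbiased estimate gives each of her records the weight $1/(mq_in_i)$. The noise must mask the largest weight, which suggests $q_i\propto1/n_i$.
- *Bid Privacy:* The probabilities $q_i$ can differ only by a factor of about $e^{\epsilon_E}$. We clip them accordingly and reduce the weights of the workers who remain too sensitive.
- *One Admission Decision:* A bid influences only whether a worker is admitted and at what price. Admitted workers return at a rate independent of their bids. This keeps every round conditionally unbiased without spending more bid privacy.

### B. Design Details

Training has $J=\lceil\log_2(m\bar n)\rceil$ epochs of $M=\lceil20\kappa\rceil$ rounds, so $T=JM$. Round $t$ receives a share $\beta_t$. In epoch $j\in\{1,\dots,J\}$, the first round has share $2^{-(J-j+2)}$ and each other round has share $2^{-(J-j+2)}/M$. Hence $\sum_t\beta_t\le1$.

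We first describe the *sampled mode*, in which $2\le N\le m/2$ and the exponent $p$ below equals $3$.

**Incentive Procedure:** Let $\omega(b)=\min\{1,\lambda s/(Nb)\}$. If $\epsilon_E\le1$, set $R=1$ and $\hat H=N^{-1/2}$. Otherwise, draw a standard Laplace variable $\zeta$ and set

$$R=\min\Big\{e^{\epsilon_E-1},\frac mN\Big\},\qquad\hat H=\max\Big\{N^{-1/2},\frac{\sum_i\omega(b_i)+\zeta}m\Big\}.$$

- *Winner Selection:* Draw independent uniform $U_i\in[0,1]$. Admit worker $i$ if $U_i\le q(b_i)$, where
$$q(b)=\frac N{12m}\min\big\{R,\max\{1,\omega(b)/\hat H\}\big\}.\tag{5}$$
Independently, draw a calendar for each worker. Its first round is $t$ with probability $\beta_t$, and it is empty with the remaining probability. Each round $t'$ after the first is included independently with probability $\beta_{t'}$. Admitted workers participate according to their calendars.
- *Payment Determination:* For each participation, an admitted worker receives the largest bid $P_i$ at which she would have been admitted, with $\zeta$, $U_i$ and the other bids fixed.

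**Training Procedure:**

- *Calibration:* Draw $\lfloor N/2\rfloor$ workers uniformly with replacement, pay $b_{max}$ per draw, and ask for their sizes. Let $\tilde\nu$ be the empirical distribution of the answers, and put
$$\hat\Psi=\max\{\hat H,2W_{\tilde\nu}(s/N_E)\},\qquad\psi=33\hat\Psi.$$
Weights use the actual sizes, which winners supply with their updates:
$$q_i=q(\lambda n_i),\qquad v_i=\min\{1,\psi mq_in_i/s\}.\tag{6}$$
Let $\pi_{it}=\beta_t$ if worker $i$ has appeared in an earlier training round, and $\pi_{it}=\beta_tq_i/(1-q_i\sum_{t'<t}\beta_{t'})$ otherwise. In both cases $\pi_{it}\ge\beta_tq_i$.
- *Local Training:* Put $\chi_j^0=17\psi^22^{p(J-j+2)}$ and $\chi_j=M^p\chi_j^0$. Call epoch $j$ *recursive* if $\chi_j\le2^{-13}/\kappa$. All rounds of a recursive epoch except the first are *difference rounds*. In these, winner $i$ sends $g_{it}=\nabla F_i(\theta^t)-\nabla F_i(\theta^{t-1})$, and we set $G_t=L\|\theta^t-\theta^{t-1}\|$. In all other rounds, $g_{it}=\nabla F_i(\theta^t)$ and $G_t=G$.
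- *Global Aggregation:* The platform computes
$$\hat g_t=\frac1m\sum_{i\in\mathcal S_t}\frac{v_i}{\pi_{it}}g_{it}+\mathcal N\Big(0,\frac{16G_t^2\psi^2}{d\beta_t^p}I_d\Big).\tag{7}$$

**Algorithm 1: HARP**

1. Collect the bids, run the Incentive Procedure and calibrate $\psi$.
2. Start from any fixed $\theta^0\in\mathcal C$. For $t=0,\dots,T-1$:
   - compute $\hat g_t$ by (7);
   - set $u_t=u_{t-1}+\hat g_t$ in a difference round, and $u_t=\hat g_t$ otherwise;
   - let $\theta^{t+1}$ be the projection of $\theta^t-u_t/(3L)$ onto $\mathcal C$.
3. Return $\theta^T$.

In the *full mode*, bids are ignored. Every worker reports her size and takes part in every round at price $b_{max}$. We use $p=1$, $q_i=\pi_{it}=1$, $\psi=W_\nu(s/m)$ for the empirical size distribution $\nu$, and $v_i$ as in (6).

**Example 1.** Let $m=10^6$, $N=10^4$ and $s=10^5$. Suppose one tenth of the workers hold 100 records and the rest hold 1000. Their values of $\omega$ are $0.1$ and $0.01$, so $\hat H\approx0.019$ when $\epsilon_E>1$. Large workers are admitted at the base rate $N/(12m)$. Small workers would be admitted at $5.3$ times that rate, but the budget $\epsilon_E=2$ caps the factor at $e$.

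## V. Theoretical Analysis

This section states the guarantees. All proofs are in the appendices.

### A. Incentive Requirements

**Lemma 1.** *HARP is truthful and individually rational for every outcome of its coins.*

**Lemma 2.** *In the sampled mode, the expected number of participations is at most $N$ for every bid vector.*

### B. Privacy Preserving

The *transcript* consists of all winner sets, including the calibration sample, and all models.

**Theorem 1** (Privacy of Bids). *The transcript of HARP is bid-private with $\delta_E=0$. For the winner sets, this holds even if the worker's data change together with her bid.*

**Theorem 2** (Privacy of Records). *For every bid vector, the transcript of HARP is record-private.*

**Remark 1.** The bid guarantee of [1] concerns one round. Theorem 1 covers all rounds together.

### C. Bounds on Accuracy

Accuracy statements assume truthful bids. Define

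$$\mathcal B_p(x)=\frac{G^2}\varphi\,x^2\min\{\kappa^p,\ 1+\kappa^{2p+1}x^2\}.$$

**Theorem 3** (Accuracy with Limited Recruitment). *Let $2\le N\le m/2$ and $\epsilon_E\ge0$. For all data sets satisfying Section III-C, with empirical size distribution $\nu$, the sampled mode achieves*

$$\mathbb EF(\theta^T)-F^*\le C\,\mathcal B_3(\Psi(\nu)).$$

Our lower bounds use the condition

$$\underline n\ge\Lambda/\epsilon_G,\qquad\delta_G\le(250m\bar n)^{-4}.\tag{8}$$

For random sizes, the *risk* of a protocol is the expectation over the sizes of its worst-case expected excess empirical risk. Its budgets are also averaged over the sizes.

**Theorem 4** (Price of Bid Privacy). *Assume (8), $2\le N\le m/2$ and $\delta_E\le N/m$. Let the sizes be i.i.d. from $\nu$. Consider any protocol, possibly knowing $\nu$, with $\mathbb E|\mathcal S|\le N$ and a record-private final model. Suppose that either*

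*(a) its winner sets are bid-private, or*

*(b) its final model is bid-private and $d\ge N^2\Lambda$.*

*Then its risk on a $\varphi$-strongly convex quadratic loss is at least $c\,G^2\Psi(\nu)^2/\varphi$.*

**Corollary 1** (Minimax Risk). *In either setting of Theorem 4, suppose that $\kappa=\mathcal O(1)$ or $\Psi(\nu)\le\kappa^{-7/2}$. Then the minimax risk is*

$$\Theta\Big(\frac{G^2}\varphi\Big[\frac1N+H^2+W_\nu\Big(\frac s{\min\{m,e^{\epsilon_E}N\}}\Big)^2\Big]\Big),$$

*and HARP attains it without knowing $\nu$.*

**Remark 2.** The three terms are the costs of sampling, of record privacy under harmonic recruitment, and of the cap on recruitment probabilities. We always have $H\le s/(Nn_{har})$, where $n_{har}$ is the harmonic mean of the sizes. For $\epsilon_E\le1$, HARP ignores the bids and is still optimal, so no auction improves the order of the risk in that range.

We next return to the regime of [1].

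**Theorem 5** (Accuracy with Full Coverage). *For every size profile with empirical distribution $\nu$, let $W=W_\nu(s/m)$. The full mode has expected excess risk at most $C\mathcal B_1(W)$. If (8) holds and $d\ge C\Lambda$, every protocol with a record-private final model has worst-case expected excess risk at least $c\,G^2W^2/\varphi$ on that profile.*

**Remark 3.** With at most $K$ workers per round, each query can be spread over $\lceil m/K\rceil$ rounds. Since $W\le s/(mn_{min})$, Theorem 5 improves the bound of [1, Theorems 3 and 4] to $\mathcal O(\ln(1/\delta_G)/(\epsilon_G^2m^2n_{min}^2))$ or better, with $d,G,L,\varphi$ suppressed as they are there. On the other hand, one worker with at most $s$ records forces $W\ge1/m$. A rate in the total number of records, as in [1, Corollary 1], therefore cannot hold for objective (1) with arbitrary sizes.

Finally, suppose that the expected total payment must also be at most $B$. Let $\mathcal Q$ be the set of nonincreasing $q:\mathcal I\to[0,1]$ with

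$$q(\underline n)\le e^{\epsilon_E}q(\bar n)+\delta_E,\quad m\mathbb E_\nu q\le N,\quad m\lambda\mathbb E_\nu\Big[nq(n)+\sum_{l>n}q(l)\Big]\le B.\tag{9}$$

Let $\Psi_B$ be the least $\psi$ for which some $q\in\mathcal Q$ and $v:\mathcal I\to[0,1]$ satisfy, with $0/0=0$,

$$\mathbb E_\nu[1-v]\le\psi,\quad\mathbb E_\nu[v^2/q]\le m\psi^2,\quad v(n)\le\psi mq(n)\min\{1,n/s\}\ \ \forall n.\tag{10}$$

For fixed $\psi$, this is a convex feasibility problem.

**Theorem 6** (Accuracy with a Payment Budget). *Assume (8) and $2\le N\le m/2$, and let the sizes be i.i.d. from a known $\nu$. Consider truthful, individually rational protocols with budgets $N$ and $B$, bid-private winner sets and a record-private final model. Their minimax risk lies between $c\,G^2\Psi_B^2/\varphi$ and $C\mathcal B_3(\Psi_B)$.*

### D. Discussion

The results have four limitations.

1. Budgets hold in expectation, and we do not determine the risk for $N$ between $m/2$ and the $m(T+1)$ participations of the full mode.
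2. We do not claim that the powers of $\kappa$ in $\mathcal B_p$ are optimal.
3. The models are bid-private with the data held fixed. As in [1], they depend on the actual data sizes and are not guaranteed to hide them. Payments are not published.
4. Difference rounds need Lipschitz gradients. Under only the one-sided smoothness inequality of [1], one can declare no epoch recursive, and the same proofs give the bounds with factor $\kappa^p$.

## VI. Evaluation

We evaluate the bounds analytically on a population with two sizes. A fraction $f\le1/2$ of the workers hold $\underline n$ records, and the rest hold $\underline n/f$. Assume (8), $\delta_E=0$ and $\kappa=\mathcal O(1)$.

*1) Effect of Bid Privacy:* Let $s=fN\underline n$, $N\ge f^{-4}$ and $m\ge N/f$. Then $f^2\le H\le2f^2$ and $W_\nu(s/N_E)=fN/N_E$. Corollary 1 gives the following values.

| Bid privacy budget | Normalized minimax risk |
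|---|---|
| $\epsilon_E\le1$ | $\Theta(f^2)$ |
| $1<\epsilon_E<\ln(1/f)$ | $\Theta(f^2e^{-2\epsilon_E})$ |
| $\epsilon_E\ge\ln(1/f)$ | $\Theta(f^4)$ |

No population has a larger gap. Indeed, (4) gives $H\ge W_\nu(s/N)^2$, so $\Psi$ at $\epsilon_E=\infty$ is at least the square of $\Psi$ at $\epsilon_E=0$.

*2) Effect of Small Workers:* In the full mode with $s=m\underline n$, any bound proportional to $(s/(mn_{min}))^2$ is of constant order. Theorem 5 gives $\mathcal O(f^2)$.

## VII. Conclusion

Under the stated conditions, we have determined how bid privacy, record privacy and limited recruitment jointly constrain federated learning. Bid privacy limits how strongly a platform can favor small workers, and HARP attains the resulting optimal risk truthfully and without a prior.

## Appendix A: Incentives and Privacy

The full mode ignores the bids and pays $b_{max}$, so Lemma 1 and Theorem 1 are immediate for it.

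**Proof of Lemma 1.** Calibration is independent of the bids and pays $b_{max}$. For the other rounds, fix the coins and the other bids. If $R=1$, admission does not depend on the bid. Otherwise, with $\omega=\omega(b_i)$,

$$\omega/\hat H=m\omega/\max\{m/\sqrt N,\ \omega+r\},$$

where $r$ does not depend on $b_i$. If $r\ge0$, this is the minimum of two nondecreasing functions of $\omega$. If $r<0$, then $\omega+r<1\le m/\sqrt N$, and the expression equals $\sqrt N\omega$. Since $\omega$ is nonincreasing in the bid, worker $i$ is admitted exactly when $b_i\le P_i$.

Her utility is the length of her calendar times $(P_i-c_i)\mathbf 1\{b_i\le P_i\}$. Bidding $c_i$ maximizes it and makes it nonnegative. ∎

**Proof of Lemma 2.** If $R=1$, then $\sum_iq(b_i)=N/12$. Otherwise, let $\bar\omega=\frac1m\sum_i\omega(b_i)\le\hat H+|\zeta|/m$. Then $\mathbb E[\bar\omega/\hat H]\le1+\sqrt N/m\le2$, and (5) gives $\mathbb E\sum_iq(b_i)\le N/4$. A calendar has expected length at most $2$, and calibration uses at most $N/2$ participations. ∎

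**Proof of Theorem 1.** For $\epsilon_E\le1$, the bids are unused. Otherwise, $Y=\sum_j\omega(b_j)+\zeta$ is $(1,0)$-differentially private by the Laplace mechanism.

Given $Y$, the admission bits are independent, and $b_i$ affects only the $i$-th bit. Its success probability lies in $[q_0,Rq_0]$, where $q_0=N/(12m)$ and $Rq_0\le1/12$. The likelihood ratio is at most $R$ for admission and at most $1+(R-1)q_0/(1-Rq_0)\le R$ for rejection. The total privacy loss is at most $1+\ln R\le\epsilon_E$.

The transcript is computed from $Y$, the bits, the data and fresh coins. The winner sets do not use the data. ∎

**Proof of Theorem 2.** We use three facts about zero-concentrated differential privacy (zCDP) [25]:

- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of sensitivity $D$ is $D^2/(2\sigma^2)$-zCDP.
- The zCDP parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\Lambda},\delta_G)$-differential privacy.

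Condition on all recruitment and calibration randomness, which is independent of the record values. Given the past, replacing a record of worker $i$ changes $g_{it}$ by at most $2G_t/n_i$. Since $sv_i\le\psi mq_in_i$, the sum in (7) has sensitivity at most $2G_t\psi/(s\beta_t^{(p-1)/2})$ in either mode.

Round $t$ is therefore $\beta_t\epsilon_G^2/(8\Lambda)$-zCDP. (If $G_t=0$, its output is zero.) The total is $\rho\le\epsilon_G^2/(8\Lambda)$, and $\rho+2\sqrt{\rho\Lambda}\le\epsilon_G$. ∎

## Appendix B: Upper Bounds

**Lemma 3.** *Fix $\psi$, admission probabilities $q_i$ and weights $v_i\in[0,1]$. In the sampled mode, assume $\sum_iv_i^2/q_i\le m^2\psi^2$. With $\Delta=\frac1m\sum_i(1-v_i)$,*

$$\mathbb EF(\theta^T)-F^*\le C\mathcal B_p(\psi)+C\frac{G^2}\varphi\big(\Delta^2+(m\bar n)^{-7}\big).$$

**Proof.** *Step 1: one estimate.* Condition on the earlier winner sets and noises. Workers enter $\mathcal S_t$ independently with probabilities $\pi_{it}$, so $\hat g_t$ has mean $\frac1m\sum_iv_ig_{it}$. Its sampling variance is zero in the full mode. In the sampled mode it is at most

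$$\frac{G_t^2}{m^2}\sum_i\frac{v_i^2}{\beta_tq_i}\le\frac{G_t^2\psi^2}{\beta_t}.$$

Its total variance is thus at most $17G_t^2\psi^2/\beta_t^p$.

Let $e_t'=u_t-\frac1m\sum_iv_i\nabla F_i(\theta^t)$. In a nonrecursive epoch $j$, we have $\mathbb E\|e_t'\|^2\le G^2\chi_j$. In a recursive epoch starting at round $t_0$, the errors $e_t'$ form a martingale. With $x_t=\theta^{t+1}-\theta^t$, this gives

$$\mathbb E\|e_t'\|^2\le G^2\chi_j^0+\chi_jL^2\sum_{t_0\le t'<t}\mathbb E\|x_{t'}\|^2.\tag{11}$$

The full error $e_t=u_t-\nabla F(\theta^t)$ satisfies $\|e_t\|^2\le2G^2\Delta^2+2\|e_t'\|^2$.

*Step 2: one round.* The step $x_t$ minimizes $\langle u_t,w\rangle+\frac{3L}2\|w\|^2$ over feasible $w$. By smoothness and Young's inequality, every feasible $w$ satisfies

$$\begin{aligned}F(\theta^{t+1})-F(\theta^t)&\le\langle u_t,w\rangle+\tfrac{3L}2\|w\|^2-\langle e_t,x_t\rangle-L\|x_t\|^2\\&\le\langle\nabla F(\theta^t),w\rangle+2L\|w\|^2+\tfrac1L\|e_t\|^2-\tfrac L2\|x_t\|^2.\end{aligned}$$

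Take $w$ to be one quarter of the minimizer in (2). With $\eta=1-1/(4\kappa)$,

$$F(\theta^{t+1})-F^*\le\eta\big(F(\theta^t)-F^*\big)+\tfrac1L\|e_t\|^2-\tfrac L2\|x_t\|^2.\tag{12}$$

*Step 3: one epoch.* Since $20\kappa\le M\le21\kappa$, we have $2^{-9}\le(3/4)^{21}\le\eta^M\le e^{-5}\le2^{-7}$. Also $\sum_{l\ge0}\eta^l=4\kappa$.

Unroll (12) over epoch $j$. If the epoch is recursive, (11) shows that each $\mathbb E\|x_t\|^2$ has coefficient at most $8\kappa\chi_jL-2^{-10}L\le0$. Hence the expected excess risk $\Phi_j$ after epoch $j$ obeys

$$\Phi_j\le\frac{\Phi_{j-1}}{128}+\frac{8G^2}\varphi(\Delta^2+\chi_j'),$$

where $\chi_j'=\chi_j^0$ for recursive epochs and $\chi_j'=\chi_j$ otherwise.

*Step 4: all epochs.* In both cases, $\chi_j'\le\min\{\chi_j,\chi_j^0+2^{13}\kappa\chi_j^2\}$. Therefore

$$\chi_j'\le C\,64^{J-j}\min\{\kappa^p\psi^2,\ \psi^2+\kappa^{2p+1}\psi^4\}.$$

Summing with weights $128^{-(J-j)}$ and using $\Phi_0\le G^2/(2\varphi)$ proves the lemma. ∎

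**Proof of Theorem 3.** Write $x=s/N_E$, $W=W_\nu(x)$, $\tilde W=W_{\tilde\nu}(x)$ and $\Psi=\Psi(\nu)$. Conditional on $\zeta$ and the calibration sample, Lemma 3 applies, because $m^{-2}\sum_i1/q_i\le12/N\le\psi^2$. It remains to control $\psi$ and $\Delta$.

By definition, $\tilde W\le\max\{W,\tilde\nu(n<x/W)\}$. The last quantity is an average of at least $N/4$ i.i.d. indicators, whose mean is at most $W$ by (4). Its fourth central moment is $\mathcal O(N^{-2})$. Also $\hat H\le\Psi+|\zeta|/m$. Thus $\mathbb E\psi^4\le C\Psi^4$, which gives $\mathbb E\mathcal B_3(\psi)\le C\mathcal B_3(\Psi)$.

Next, $\tilde W\ge\min\{W,\tilde\nu(n\le x/W)\}$. The event $\hat\Psi<W$ therefore requires both $W>N^{-1/2}$ and $\tilde\nu(n\le x/W)<W/2$. By (4) and the Chernoff bound, it has probability at most $e^{-\sqrt N/32}\le C/N$.

Suppose that $\hat\Psi\ge W$. Since $RN\ge N_E/e$, every worker with $n_i\ge\max\{s/N,x/W\}$ satisfies

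$$mq_in_i\ge\frac1{12}\min\Big\{RNn_i,\frac s{\hat H}\Big\}\ge\frac s{12e\hat\Psi}\ge\frac s\psi,$$

and so has $v_i=1$. The other workers form a fraction at most $H+W$. Hence $\mathbb E\Delta^2\le4\Psi^2+C/N\le C\Psi^2$. Finally, $(m\bar n)^{-7}\le1/N$. ∎

**Upper bound in Corollary 1.** Let $\hat\nu$ be the empirical distribution of $m$ draws from $\nu$. The fourth-moment argument above applies to $W_{\hat\nu}$ and to the average that defines $H$. It gives $\mathbb E\Psi(\hat\nu)^4\le C\Psi(\nu)^4$. Now average Theorem 3 over the sizes. ∎

**Upper bound in Theorem 5.** Here $\psi=W$, and $\Delta\le W$ by (4). Since $s\ge1$, we also have $W\ge1/(m\bar n)$. Apply Lemma 3. ∎

## Appendix C: Lower Bounds

Let $[z]$ be the projection of $z\in\mathbb R^d$ onto the unit ball. Take $\mathcal C$ to be the ball of radius $G/(2\varphi)$ and

$$\ell(\theta,z)=\frac\varphi2\Big\|\theta-\frac G{2\varphi}[z]\Big\|^2.$$

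This loss satisfies Section III-C. The excess risk of a model $\theta$ is $\frac{G^2}{8\varphi}\|\hat\mu-\mu\|^2$, where $\hat\mu=2\varphi\theta/G$ and $\mu=\frac1m\sum_i\frac1{n_i}\sum_j[z_{ij}]$. It suffices to bound $\mathcal E=(\mathbb E\|\hat\mu-\mu\|^2)^{1/2}$ from below under some prior on the data. Put $\gamma=10^{-4}$.

We repeatedly use the following property of protocols.

**(P)** Whether $i\in\mathcal S$, and the whole run when $i\notin\mathcal S$, are determined by the bids, the coins and the other workers' data.

### A. A Two-Level Tracing Lemma

Let $k=\lfloor\Lambda/(2\epsilon_G)\rfloor$ and $\tau=\sqrt{2\Lambda/d}$. By (8),

$$\Lambda/(4\epsilon_G)\le k\le\underline n/2,\qquad\tau s/k\le6.\tag{13}$$

Choose integers $0\le h_i\le n_i/k$, possibly at random, and call worker $i$ *active* if $h_i\ge1$. Independently of the sizes and the $h_i$, draw i.i.d. vectors $\xi_0,\xi_i,\zeta_{ig}\sim\mathcal N(0,I_d/d)$. For each $g\le h_i$, worker $i$ holds a block of $k$ copies of

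$$x_{ig}=\xi_0+\xi_i+\zeta_{ig}.$$

Her other records are zero. Define

$$A=\sum_i\frac{kh_i}{mn_i},\quad a=\mathbb EA,\quad u=\frac{\hat\mu}{\max\{9a,\|\hat\mu\|\}},\quad Z_i=\langle u,\xi_i\rangle,$$

$$X=\mathbb E\sum_{i\in\mathcal S\text{ active}}\min\{Z_i/\tau,\ 3h_i\}.$$

**Lemma 4.** *Assume (8), a record-private final model, $a>0$, $\mathbb EA^2\le3a^2$ and $\tau X\le1/144$. Then $\mathcal E\ge a/8$.*

**Proof.** *Accuracy forces correlation.* For a block value $x$, symmetry among its three summands gives

$$\mathbb E\langle[x],\xi_0\rangle=\tfrac13\mathbb E\min\{\|x\|^2,\|x\|\}\ge\tfrac13\big(\mathbb E\|x\|-\tfrac14\big)\ge\tfrac13,$$

because $\mathbb E\|x\|\ge\mathbb E\|x\|_1/\sqrt d=\sqrt{6/\pi}$. Thus $\mathbb E\langle\mu,\xi_0\rangle\ge a/3$.

The vector $9au$ is the projection of $\hat\mu$ onto the ball of radius $9a$, and $\|\mu\|\le A$. So $\|9au-\mu\|\le\|\hat\mu-\mu\|+(A-9a)_+$. Moreover, $\mathbb E(A-9a)_+\le\mathbb EA^2/(36a)\le a/12$. As $A$ is independent of $\xi_0$ and $\mathbb E\|\xi_0\|^2=1$,

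$$9a\,\mathbb E\langle u,\xi_0\rangle\ge a/4-\mathcal E.\tag{14}$$

*Privacy limits correlation.* Condition on the sizes and the $h_i$. The Gaussian vector $\xi_0-\sum_{i\text{ active}}\xi_i$ is uncorrelated with every $x_{ig}$, hence independent of the data. Therefore $\mathbb E\langle u,\xi_0\rangle=\sum_{i\text{ active}}\mathbb EZ_i$. By (P), $\mathbb E[Z_i\mathbf 1\{i\notin\mathcal S\}]=0$.

Replacing $\zeta_{ig}$ in the data by an independent copy changes $k$ records. The resulting output $u'$ is independent of $\zeta_{ig}$, so $\Pr[\langle u',\zeta_{ig}\rangle>\tau]\le e^{-d\tau^2/2}=\delta_G$. Applying record privacy $k$ times gives

$$\Pr[\langle u,\zeta_{ig}\rangle>\tau]\le e^{k\epsilon_G}(k+1)\delta_G\le2k\sqrt{\delta_G}.$$

The vector $\xi_i-\sum_{g\le h_i}\zeta_{ig}$ is also uncorrelated with every block value, hence independent of the data. Its inner product with $u$ exceeds $\tau\sqrt{h_i+1}$ with probability at most $\delta_G$.

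Consequently, an active worker has $Z_i\le3h_i\tau$ outside an event of probability at most $3\bar n\sqrt{\delta_G}$. By Cauchy-Schwarz, $\mathbb E(Z_i-3h_i\tau)_+\le\sqrt{3\bar n}\,\delta_G^{1/4}$. Summing over the workers and removing the conditioning,

$$\mathbb E\langle u,\xi_0\rangle\le\tau X+m\sqrt{3\bar n}\,\delta_G^{1/4}\le1/72.$$

Together with (14), this proves the lemma. ∎

### B. Two Hard Priors

Let the sizes be i.i.d. from $\nu$. Fix $y:\mathcal I\to[0,1]$ and put $\alpha=\mathbb E_\nu y$.

- In the *sign prior*, draw a uniform sign $\sigma$. Given $\sigma$ and the sizes, draw independent signs $\sigma_i$ with means $\sigma y(n_i)/2$. All records of worker $i$ equal $\sigma_i$ times the first basis vector.
- In the *Gaussian prior*, independently set $h_i=\lfloor n_i/k\rfloor$ with probability $y(n_i)$ and $h_i=0$ otherwise. Then use the construction above.

Under either prior, let $r_i(l)$ be the probability that worker $i$ is ever recruited when she bids $\lambda l$ and the others bid truthfully. By (P), it is unaffected by her actual size and by $h_i$. Put $Q=\sum_ir_i$. Then $\mathbb E\sum_{i\in\mathcal S}f(n_i)=\mathbb E_\nu[Qf]$ for every function $f$.

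**Lemma 5.** *Assume (8), $\mathbb E|\mathcal S|\le m/2$ and a record-private final model. Some prior has $\mathcal E\ge\alpha/16$ if one of the following holds:*

1. *$\mathbb E_\nu[Qy^2]\le\gamma$ under the sign prior;*
2. *$\tau X\le1/144$ under the Gaussian prior;*
3. *$\mathbb E_\nu[Qny]\le\gamma s$ under the Gaussian prior.*

**Proof.** With independent uniform signs $\sigma_i$, the unrecruited workers leave an expected posterior variance of $\mathbb E(m-|\mathcal S|)/m^2\ge1/(2m)$. We may therefore assume $\alpha\ge m^{-1/2}$.

*Case 1.* The Kullback-Leibler divergence between signs with means $\pm y/2$ is at most $y^2$. Let $P_\pm$ be the laws of the platform's view given $\sigma=\pm1$. By the chain rule over the recruited workers, the two divergences between $P_+$ and $P_-$ sum to at most $2\gamma$. Pinsker's inequality shows that $\bar\sigma=\mathbb E[\sigma\mid\text{view}]$ satisfies

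$$\mathbb E\bar\sigma^2\le\mathbb E|\bar\sigma|=\mathrm{TV}(P_+,P_-)\le\sqrt\gamma.$$

The first coordinate of $\mu$ has $\mathbb E\mu_1^2\le\alpha^2/4+1/m\le2\alpha^2$. Hence

$$\alpha/2=\mathbb E[\sigma\mu_1]\le\mathcal E+\mathbb E[\bar\sigma\hat\mu_1]\le\mathcal E+\gamma^{1/4}(\mathcal E+\sqrt2\alpha),$$

which gives $\mathcal E\ge\alpha/4$.

*Case 2.* Here $A$ is an average of $m$ i.i.d. variables in $[0,1]$ with mean $a\ge\alpha/2\ge1/(2m)$. Thus $\mathbb EA^2\le a^2+a/m\le3a^2$, and Lemma 4 applies.

*Case 3.* We have $X\le3\mathbb E\sum_{i\in\mathcal S}h_i\le3\gamma s/k$. By (13), Case 2 applies. ∎

### C. Proofs of the Theorems

**Proof of Theorem 4.** We have $\mathbb E_\nu Q\le N$. Case 1 of Lemma 5 with $y=\sqrt{\gamma/N}$ gives $\mathcal E\ge cN^{-1/2}$. Case 3 with $y=\gamma\min\{1,s/(Nn)\}$ gives $\mathcal E\ge cH$.

It remains to treat $W=W_\nu(x)$ with $x=s/N_E$. By (4), the function

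$$y^*(n)=W\,\mathbf 1\{n\le x/W\}\big/\nu(n\le x/W)\tag{15}$$

takes values in $[0,1]$ and satisfies $\mathbb E_\nu y^*=W$ and $\mathbb E_\nu[ny^*]\le x$.

*(a)* Bid privacy of the winner sets gives $r_i(n)\le e^{\epsilon_E}r_i(l)+\delta_E$ for all $n,l$. Averaging over $l\sim\nu$ and summing over $i$,

$$Q(n)\le\min\{m,\ e^{\epsilon_E}N+m\delta_E\}\le2N_E.$$

Case 3 with $y=\gamma y^*/2$ gives $\mathcal E\ge cW$.

*(b)* Use the Gaussian prior with $y=\gamma y^*$. Splitting according to whether $Z_i>\tau$,

$$X\le\mathbb E_\nu[Qy]+3\sum_i\mathbb E\big[h_i\mathbf 1\{Z_i>\tau\}\big].$$

Condition on $(n_i,h_i)$, and suppose that worker $i$ keeps her data but bids $\lambda l$. She is recruited with probability $r_i(l)$. By (P), the vector $u\mathbf 1\{i\notin\mathcal S\}$ is independent of $\xi_i$. Under this bid, therefore, $Z_i>\tau$ has probability at most $r_i(l)+\delta_G$.

For fixed data and fixed $\xi_i$, the event $Z_i>\tau$ depends only on the final model. Bid privacy of that model gives, under her truthful bid,

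$$\Pr[Z_i>\tau\mid n_i,h_i]\le e^{\epsilon_E}\big(r_i(l)+\delta_G\big)+\delta_E.$$

After averaging over $l\sim\nu$, these bounds sum over $i$ to at most $3e^{\epsilon_E}N$. The trivial bounds sum to $m$. Since $\mathbb Eh_i\le\gamma x/k$, we obtain $X\le\gamma N+9\gamma s/k$.

The assumption $d\ge N^2\Lambda$ gives $\tau N\le\sqrt2$. With (13), $\tau X\le56\gamma<1/144$. Case 2 gives $\mathcal E\ge cW$. ∎

This also proves the lower bound in Corollary 1.

**Lower bound in Theorem 5.** Worker $i$ has room for $\lfloor n_i/k\rfloor$ blocks, each of weight $k/(mn_i)$. Let $h=\lfloor1/(432\tau)\rfloor$. For $d\ge C\Lambda$, we have $h\ge1$, hence $h\ge1/(864\tau)$. Activate the $h$ heaviest blocks, or all blocks if there are fewer. Then $A=a$ is deterministic and $\tau X\le3h\tau\le1/144$.

To bound $a$, take $y^*$ from (15) with $x=s/m$, and select each block of worker $i$ to the fractional extent $y^*(n_i)$. This selection has total count at most $s/k$ and total weight at least $W/2$. Scale it by $\min\{1,hk/s\}$, which is at least a constant by (13). The heaviest blocks maximize weight among fractional selections of count at most $h$, so $a\ge cW$. Lemma 4 completes the proof. ∎

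## Appendix D: Proof of Theorem 6

**Upper bound.** Take $(q,v)$ feasible at $\Psi_B\le1$. Cauchy-Schwarz gives

$$(1-\Psi_B)^2\le\mathbb E_\nu q\cdot\mathbb E_\nu[v^2/q]\le N\Psi_B^2,$$

so $\Psi_B^2\ge1/(4N)\ge1/(2m)$.

Offer each worker an independent price $P_i\in\{0\}\cup\lambda\mathcal I$ with $\Pr[P_i\ge\lambda n]=q(n)/2$. Admit her if $b_i\le P_i$, use the calendars of HARP, and pay $P_i$ per participation. As in Lemma 1, this is truthful and individually rational. Calendars have expected length at most $2$, so (9) gives both budgets.

Any two admission probabilities $r,r'$ are at most $1/2$ and satisfy $r\le e^{\epsilon_E}r'+\delta_E$. Since $r'\le1-r$, this implies $1-r'\le e^{\epsilon_E}(1-r)+\delta_E$. Bid privacy follows.

Train without calibration, using $q_i=q(n_i)/2$, $v_i=v(n_i)$ and $\psi=2\Psi_B$. By (10), $sv_i\le\psi mq_in_i$, so the proof of Theorem 2 applies.

The terms $v_i^2/(m^2q_i)$ are independent, bounded by $2\Psi_B/m$, and have total mean at most $2\Psi_B^2$. By the Chernoff bound, the hypothesis of Lemma 3 fails with probability at most $e^{-m\Psi_B/3}\le e^{-1/(6\Psi_B)}\le C\Psi_B^2$. On that event, the excess risk is at most $G^2/(2\varphi)$. Finally, $\mathbb E\Delta^2\le\Psi_B^2+1/m\le3\Psi_B^2$, and Lemma 3 gives the claim.

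**Lower bound.** *Step 1: every protocol is dominated by a rule in $\mathcal Q$.* Fix either prior of Appendix C. Let $x_{i,n}(l)$ be the expected number of participations of worker $i$ when her size is $n$ and she bids $\lambda l$. Let $U_{i,n}(l)$ be her expected utility from that bid if her cost is $\lambda l$.

Truthfulness between adjacent costs gives

$$\lambda x_{i,n}(l+1)\le U_{i,n}(l)-U_{i,n}(l+1)\le\lambda x_{i,n}(l),$$

and individual rationality gives $U_{i,n}(\bar n)\ge0$. Thus $x_{i,n}$ is nonincreasing, and her expected truthful payment is at least $\lambda[nx_{i,n}(n)+\sum_{l>n}x_{i,n}(l)]$.

Since $x_{i,n}\ge r_i$, monotonicity gives $x_{i,n}(l)\ge\bar r_i(l):=\max_{l'\ge l}r_i(l')$. The rule $\bar q=\frac1m\sum_i\bar r_i$ therefore meets both budget constraints in (9). Bid privacy gives the remaining constraint. Hence $\bar q\in\mathcal Q$ and $Q\le m\bar q$.

*Step 2: one hard instance serves all rules.* Put $\alpha=\gamma\Psi_B/3$ and $\mathcal Y=\{y\in[0,1]^{\mathcal I}:\mathbb E_\nu y=\alpha\}$. We claim that

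$$\max_{q\in\mathcal Q}\min_{y\in\mathcal Y}m\mathbb E_\nu[qny]<\gamma s\quad\text{or}\quad\max_{q\in\mathcal Q}\min_{y\in\mathcal Y}m\mathbb E_\nu[qy^2]<\gamma.\tag{16}$$

Suppose not. The average $q\in\mathcal Q$ of the two maximizers then satisfies, for all $y\in\mathcal Y$,

$$m\mathbb E_\nu[qny]\ge\gamma s/2,\qquad m\mathbb E_\nu[qy^2]\ge\gamma/2.$$

The set $E_1=\{n:mq(n)n<\gamma s/(2\alpha)\}$ has mass below $\alpha$, since otherwise $y=\alpha\mathbf 1_{E_1}/\nu(E_1)$ violates the first inequality. In particular, $\nu(q=0)<\alpha$. By continuity, there is $z>0$ such that $y=\min\{1,z/q\}$ belongs to $\mathcal Y$.

Since $qy\le z$, the second inequality gives $z\ge\gamma/(2m\alpha)$. The set $E_2=\{q<z\}$ has mass at most $\alpha$, and

$$\mathbb E_\nu[\mathbf 1_{E_2^c}/q]\le\alpha/z\le2m\alpha^2/\gamma.$$

Let $v$ be the indicator of the complement of $E_1\cup E_2$. Then $(q,v)$ satisfies (10) with $\psi=2\alpha/\gamma<\Psi_B$, a contradiction. This proves (16).

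Both payoffs in (16) are continuous, linear in $q$ and convex in $y$, on compact convex sets. By the minimax theorem, a single $y\in\mathcal Y$ satisfies one of the two strict inequalities for every $q\in\mathcal Q$. By Step 1, Case 3 or Case 1 of Lemma 5 holds. Hence $\mathcal E\ge\alpha/16=c\Psi_B$. ∎
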